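\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\floatstyle{ruled}
\newfloat{algo}{htbp}{lop}
\floatname{algo}{Algorithm}
\newcommand{\E}{\mathbf{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\Exc}{\mathrm{Exc}}
\newcommand{\Dev}{\mathrm{Dev}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\tA}{\widetilde{A}}

\title{A Deterministic Constant-Round $(1.463\ldots+\varepsilon)$-Approximation\\
for Metric Facility Location on a Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic $(\alpha_*+\varepsilon)$-approximation algorithm for
metric facility location with non-uniform opening costs on an $n$-node clique in
the $\mathcal{CONGEST}$ model. Here $\alpha_*=1.463\ldots$ is the sequential
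approximation threshold. On inputs made of $O(\log n)$-bit numbers, the algorithm
takes $(1/\varepsilon)^{O(1)}$ rounds, independently of $n$, and polynomial local
computation. Berns, Hegeman and Pemmaraju proved a factor of about $220$ in
expected $O(\log\log n)$ rounds. Later ruling set algorithms made their method
deterministic and constant-round, with the same factor. We instead reduce the
problem to a fractional covering problem, and use its solution to build a sparse
instance that one node solves with a known sequential algorithm. Our main
contribution is a deterministic constant-round algorithm for the covering
problem. It runs a sampling procedure on all of its at most $\sqrt N$ seeds in
parallel, where $N$ is the size of the covering instance, and averages the results.
\end{abstract}

\section{Introduction}

In a clique network every node is one hop from every other, so bandwidth is the
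only obstacle to fast computation. In the $\mathcal{CONGEST}$ model, rounds are
synchronous and a link carries $O(\log n)$ bits per round. Several problems,
among them routing, sorting \cite{Lenzen} and $2$-ruling sets \cite{CKPU,GP}, are
now known to take only $O(1)$ rounds on a clique. For an optimization problem, one
can then ask how much solution quality this speed has to cost.

We study this question for \emph{metric facility location}. One chooses facilities
to open and pays their opening costs, plus the distance from each client to its
nearest open facility. The sequential picture is complete. Let
$\alpha_*=1.463\ldots$ solve $\alpha_*=1+2e^{-\alpha_*}$. No smaller constant factor
is achievable in polynomial time unless $\mathrm P=\mathrm{NP}$ \cite{GK,Vygen}.
Li's factor $1.488$ \cite{Li} was recently improved to $\alpha_*+\varepsilon$
\cite{OpenAI,Byrka}, and then to $\alpha_*$ by Hajiaghayi, Mahdian and
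Mirrokni \cite{HMM}.

On a clique, Berns, Hegeman and Pemmaraju \cite{BHP} reduced the problem to
computing a $2$-ruling set. They obtained an $O(1)$-approximation in expected
$O(\log\log n)$ rounds. Faster ruling set algorithms brought the time down to
$O(\log\log\log n)$ \cite{HPS}, then to $O(1)$ with high probability \cite{CKPU},
and finally to $O(1)$ deterministically \cite{GP}. All of these results inherit
the factor of the reduction, which is about $220$ for $2$-ruling sets
\cite[Lemma~5]{BHP}. Can a deterministic constant-round algorithm come arbitrarily
close to $\alpha_*$?

There are two difficulties. First, the best sequential algorithms round a linear
program with $\Theta(n^2)$ coefficients, while a node can receive only $O(n)$
numbers in $O(1)$ rounds. Second, the natural remedy is to solve the program on a
random sample, but the quality of a sample depends on the unknown solution. The
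usual derandomization by conditional expectations needs a measure of quality that
nodes can evaluate locally.

\paragraph{Main result.} For every $0<\varepsilon\le1$, we compute an
$(\alpha_*+\varepsilon)$-approximation on a clique deterministically, in
$(1/\varepsilon)^{O(1)}$ rounds (Theorem~\ref{thm:main}). Local computation is
polynomial in $n$ and $1/\varepsilon$. Under this restriction, $\alpha_*$ cannot be
replaced by a smaller constant unless $\mathrm P=\mathrm{NP}$. As in \cite{BHP},
input numbers have $O(\log n)$ bits. We take them to be integers, with positive
opening costs. The constants in the round bound, including the exponent, are very
large.

\subsection{Technical Overview of Contributions}

An instance of \textsc{CliqueFacLoc} is a metric $D$ on the node set
$X=\{x_1,\dots,x_n\}$, together with opening costs $f_i$. Node $x_i$ knows $f_i$ and
its distances to all other nodes. The nodes must choose a nonempty $F\subseteq X$
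for which
\[FacLoc(F)=\sum_{x_i\in F}f_i+\sum_{j=1}^nD(x_j,F)\]
is close to its minimum $OPT$. We write $LP(D)$ for the value of the standard
relaxation
\[\min\Big\{\sum_if_iy_i+\sum_{i,j}D(x_i,x_j)\,a_{ij}\;:\;\sum_ia_{ij}=1,\ \
0\le a_{ij}\le y_i\le1\Big\}.\]
Throughout, $t^+=\max\{t,0\}$ and logarithms are binary. The proof has three parts.

\begin{enumerate}
\item\textbf{Reduction to a saturation problem.} A constant-factor solution lets us
replace the relaxation by a covering problem on $O_\varepsilon(n)$ elements, in
which additive error suffices. We solve that problem by $O(\varepsilon^{-3})$ calls
to a \emph{saturation} procedure. This procedure buys sets fractionally, paying
roughly at most the weight it covers, until no set is worth buying. The result
identifies $O(n/\varepsilon^2)$ distances that nearly preserve $LP(D)$.

\item\textbf{Saturation with a very short seed.} We cap the amount of each set that
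may be bought, and raise the caps over $O(1)$ phases. Within a phase, the purchase
is guided by a strongly convex program. Its minimizer is stable, so a sample only
has to estimate the gradient at \emph{one fixed point}. Almost $4$-wise
independence is enough for this. We group the costs into doubly exponential
classes, so that the seed lengths of all classes sum to less than half the
logarithm of the instance size. The most expensive class first needs a
deterministic sparsification.

\item\textbf{Averaging over all seeds.} Each seed is given its own node, which
receives the corresponding sample. We never identify a good seed. Both of our
measures of progress are convex, so the average of all outputs is at least as good
as a random output is in expectation.
\end{enumerate}

\subsection{Related Work}

For uniform opening costs, a randomized constant-round $O(1)$-approximation is due
to Gehweiler, Lammersen and Sohler \cite{GLS}. Smaller factors have been obtained
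with more rounds on complete bipartite networks, which a clique can simulate.
Pandit and Pemmaraju \cite{PP} give factor $7$ in $O(\log n)$ rounds. Briest et
al.\ \cite{Briest} note that this can be lowered to $3+\varepsilon$, and give a
randomized $(1.861+\varepsilon)$-approximation in $O_\varepsilon(n^{3/4}\log^2n)$
rounds. See \cite{HP} for a sub-logarithmic algorithm on such networks, and
\cite{CJJLW} for massively parallel algorithms in Euclidean space.

Several ingredients below have earlier sources. Client penalties that can be
removed at no cost appear in the sequential algorithm of \cite{HMM}, although we
define ours differently. Our price update is online gradient ascent
\cite{Zinkevich}. The phases are a fractional form of sample-and-prune \cite{KMVV}.
Sampling elements and limiting their degrees comes from coverage sketches
\cite{BEM}. Comparing a computation on sampled vertices with an ideal one is the
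idea behind round compression for matching \cite{CLMMOS,GGKMR}. Stability through
regularization is standard in learning theory \cite{BE}, and running through a
small sample space in parallel is classical \cite{Luby,NN}. What is new here is a
covering procedure whose whole sample space, over all cost scales, fits into the
bandwidth of the clique, and whose outputs can be averaged.

\section{Reduction to the Saturation Problem}
\label{sec:reduction}

We use three deterministic $O(1)$-round primitives on an $n$-node clique. Items
have $O(\log n)$ bits.
\begin{itemize}
\item\emph{Routing and sorting} \cite{Lenzen}. Items can be delivered if each node
is the source and the destination of $O(n)$ of them. If each node holds at most $n$
items, they can be sorted so that node $i$ gets the $i$th batch of $n$.
\item\emph{Spreading} \cite[Algorithm~2]{BHP}. If each node holds $O(n)$ items, they
can be distributed evenly. Number them consecutively and send item $t$ to node
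$t\bmod n$.
\item\emph{Seed fixing} (see \cite{CPS}). Suppose each node can evaluate, in
polynomial time, its own $O(\log n)$-bit integer function of a common
$O(\log n)$-bit seed. Then the nodes can find a seed at which the sum of these
functions is at most its mean. They fix $\lfloor\log n\rfloor$ bits at a time, with
one node adding up the conditional expectations for each choice of these bits.
\end{itemize}
We also use the following sequential result \cite[Theorem~1.1]{HMM}: \emph{a
deterministic polynomial-time algorithm finds, for any rational metric facility
location instance, a solution of cost at most $\alpha_*$ times the value of the
standard relaxation.}

The \emph{saturation problem} is posed on an $N$-node clique, where $N$ is a power
of two. There are at most $N$ elements $e$ with weights $w_e\in[0,1]$, and at most
$N$ sets $S_i$ with integer costs $c_i$. Node $i$ knows $S_i$ and $c_i$, node $e$
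knows $w_e$, and all numbers have $O(\log N)$ bits. For a vector $z\ge0$ indexed by
the sets, put
\[z(e)=\sum_{i:\,e\in S_i}z_i,\qquad \bar z(e)=\min\{1,z(e)\},\qquad
\gain_i(z)=\sum_{e\in S_i}w_e\,(1-z(e))^+.\]
We call $z$ \emph{$\eta$-saturating} if its entries are multiples of $N^{-3}$ and
\begin{equation}\label{eq:sat}
c\cdot z\le\sum_ew_e\bar z(e)+\eta N,\qquad\qquad
\gain_i(z)\le(1+\eta)c_i\quad\text{for all }i.
\end{equation}
Section~\ref{sec:sat} gives a procedure \textsc{Saturate} that finds such a vector
whenever $N$ and all $c_i$ are at least $\eta^{-\kappa}$, for an absolute integer
constant $\kappa$. Let $\mathcal T\ge1$ bound its number of rounds.

\subsection{Algorithm}

Let $k\ge2$ be a power of two, which will be $\Theta(1/\varepsilon)$. Put
$\eta=k^{-2}$ and $K=\eta^{-\kappa}$. Let $N$ be the least power of two with
$N\ge k(K+1)n$. Algorithm~\ref{alg:facloc} has three stages.

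\begin{algo}
\textbf{Input:} An instance of \textsc{CliqueFacLoc} and the parameter $k$\\
\textbf{Output:} A set of open facilities
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Compute an $O(1)$-approximate solution $F_0$ (Lemma~\ref{lem:initial}).
\item Compute the penalties $\pi_j$ and the set system $(S_i,c_i)$. Set
$\beta_e:=0$ for all $e$.
\item For $\ell=1,\dots,k^3$:\\
\hspace*{1em}(a) call \textsc{Saturate} with $w=(1-1/k)\beta$ to get an
$\eta$-saturating vector $z^\ell$;\\
\hspace*{1em}(b) replace each $\beta_e$ by the point of $[0,1]$ nearest to
$\beta_e+(1-k\bar z^\ell(e))/k^2$.
\item Set $y:=k^{-2}\sum_\ell z^\ell$. Round it to a vector $y'$ of multiples of
$k^{-2}$ (Lemma~\ref{lem:round}).
\item Send the graph $H$ determined by $y'$ to $x_1$.
\item Node $x_1$ runs the algorithm of \cite{HMM} on the metric $D_H$ and announces
the result.
\end{enumerate}
\caption{\textsc{FacilityLocation}}
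\label{alg:facloc}
\end{algo}

\medskip\noindent\textit{Stage 1 (Steps 1--2).} Assign each $x_j$ to a nearest point
of $F_0$, and let $d_j$ be its distance to that point. Let $C_a$ be the set of
indices assigned to $x_a$. For every nonempty $C_a$ and $j\in C_a$, define
\[\tau_a=\frac{f_a+2\sum_{j'\in C_a}d_{j'}}{|C_a|},\qquad \pi_j=d_j+\tau_a.\]
The total $\Pi=\sum_j\pi_j$ is a positive integer, and $\Pi\le3\,FacLoc(F_0)$. Put
$u=\Pi/N$. The elements are the pairs $(j,t)$ with $t$ an integer and
$1\le t\le\pi_j/u$, so there are at most $N$ of them. The $n$ sets and their costs are
\[S_i=\{(j,t):D(x_i,x_j)\le tu\},\qquad c_i=\lceil f_i/u\rceil+K.\]

\noindent\textit{Stage 2 (Steps 3--4).} These steps approximately minimize
\[\Phi(y)=c\cdot y+\sum_e(1-y(e))^+\]
over $y\ge0$. We write $\Phi^*$ for the minimum.

\medskip\noindent\textit{Stage 3 (Steps 5--6).} The graph $H$ on $X$ joins each
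$x_j$ to $x_1$, to its assigned point of $F_0$, and to its $k^2$ nearest points in the
support of $y'$ (or all of them, if there are fewer). Edges have their lengths under
$D$. The shortest-path metric $D_H$ satisfies $D_H\ge D$, with equality on the edges
of $H$.

\subsection{Running Time Analysis}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:facloc} takes $k^{O(1)}\mathcal T$ rounds. Outside the calls to
\textsc{Saturate}, it is deterministic and its local computation is polynomial in
$n$ and $k$.
\end{lemma}
\begin{proof}
Step~1 takes $O(1)$ rounds by Lemma~\ref{lem:initial} below. Each node then
broadcasts $f_j$, $d_j$ and its assigned point. After this all penalties are known
to everyone, and $x_i$ knows $S_i$. Steps 3--4 run on a virtual $N$-node clique. Each
real node simulates $k^{O(1)}$ virtual nodes, so a virtual round takes $k^{O(1)}$
real rounds. These steps need $O(k^3\mathcal T)$ virtual rounds, using
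Lemma~\ref{lem:round} for Step~4. The prices $\beta_e$ remain multiples of
$k^{-2}N^{-3}$, so they have $O(\log N)$ bits. In Step~5 each node sends at most
$k^2+2$ edges directly to $x_1$.
\end{proof}

\subsection{Cost Approximation Analysis}

\subsubsection{The Initial Solution and the Penalties}

A deterministic constant-round $O(1)$-approximation already follows from
\cite{BHP,GP}. We include a short variant of that approach, in which the local
computation is plainly polynomial.

\begin{lemma}\label{lem:initial}
A set $F_0$ with $FacLoc(F_0)=O(OPT)$ can be computed deterministically in $O(1)$
rounds, with polynomial local computation.
\end{lemma}
\begin{proof}
Define the Mettu--Plaxton radius $r_i>0$ by $\sum_j(r_i-D(x_i,x_j))^+=f_i$ \cite{MP}.
Put $\bar r_j=\min_i\{D(x_i,x_j)+r_i\}$ and $R=\sum_j\bar r_j$. These values are known
to all nodes after $O(1)$ rounds, and $R\le6\,OPT$ by \cite[Lemma~2]{BHP}.

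Call $x_i$ \emph{good} if no point within distance $2r_i$ of it has radius at most
$r_i/2$. By repeated halving, every $x_i$ is within $4r_i$ of a good point of radius
at most $r_i$. Let $x_i$ be good, and let $B_i$ be the closed ball of radius $r_i$
around it. Every $x_j\in B_i$ has $r_i/2<\bar r_j\le2r_i$, and hence
$f_i\le|B_i|r_i\le2\sum_{x_j\in B_i}\bar r_j$.

Join good points $x_i,x_{i'}$ if $\lfloor\log r_i\rfloor=\lfloor\log r_{i'}\rfloor$
and $D(x_i,x_{i'})\le r_i+r_{i'}$. A point lies in at most three balls of an
independent set of this graph. So every independent set has opening cost at most
$6R$. A set that is within $O(1)$ hops of every good point has connection cost
$O(R)$. It remains to find such a set with opening cost $O(R)$.

Let $s_i\ge1$ be the least power of two with $s_i^6\ge nf_i/R$. Order the points by
increasing $s_i$, breaking ties by index. Let $W_0$ be the set of good points. For
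$t=0,\dots,5$, call $x_i\in W_t$ \emph{light} if it has fewer than $s_i^2$ earlier
neighbors in $W_t$, and perform two steps.

First, gather the graph induced by the light points at one node, and open a maximal
independent set of it. This graph has $O(n)$ edges. Indeed, the light points with
$s_i=s>1$ can be colored with $s^2$ colors. Each costs more than $(s/2)^6R/n$, so a
color class has $O(n/s^6)$ points. These points therefore have $O(n/s^2)$ edges to
earlier neighbors in $W_t$. Light points with $s_i=1$ have no such edges.

Second, sample the points of $W_t$ pairwise independently, $x_i$ with probability
$1/s_i$. Let $W_{t+1}$ consist of the sampled points and the non-light points of
$W_t$ with no sampled neighbor. A non-light $x_i$ expects at least $s_i$ sampled
neighbors. By Chebyshev's inequality, it has none with probability at most $1/s_i$.
Seed fixing thus ensures $\sum_{W_{t+1}}s_i^{t+1}\le2\sum_{W_t}s_i^t$.

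Finally open $W_6$, at cost at most $(R/n)\sum_{W_6}s_i^6\le64R$. For $t\le5$, each
point of $W_t$ is equal or adjacent to an open point or to a point of $W_{t+1}$.
Hence every good point is within six hops of an open one.
\end{proof}

For a metric $D'$ on $X$ and a vector $y\ge0$, define
\[y_{D'}(j,r)=\sum_{i:\,D'(x_i,x_j)\le r}y_i,\qquad
P_{D'}(y)=f\cdot y+\sum_j\int_0^{\pi_j}\big(1-y_{D'}(j,r)\big)^+dr.\]
This is the fractional cost of $y$ when $x_j$ may pay the penalty $\pi_j$ instead of
connecting.

\begin{lemma}\label{lem:penalty}
$LP(D_H)\le P_{D_H}(y)$ for every $y\ge0$.
\end{lemma}
\begin{proof}
We work in $D_H$ and drop the subscript. Each $x_j$ is still at distance $d_j$ from
its assigned point. Consider the nonempty clusters $C_a$ in turn. Let
$\sigma=\max_{j\in C_a}(1-y(j,\pi_j))$, attained at $j_0$. If $\sigma>0$, increase $y_a$
by $\sigma$, at a cost of $\sigma f_a$.

Let $j\in C_a$ and $d_j\le r\le\tau_a-d_j$. The ball of radius $r$ around $x_j$ contains
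$x_a$, and lies inside the ball of radius $\pi_{j_0}$ around $x_{j_0}$. So the
integrand at $(j,r)$ was at least $\sigma$, and it drops by $\sigma$. The total saving
is at least $\sigma\sum_{j\in C_a}(\tau_a-2d_j)=\sigma f_a$. Thus $P(y)$ does not
increase.

At the end $y(j,\pi_j)\ge1$ for all $j$. Assigning each point to its nearest unit of
$y$ then has total cost $P(y)$. Truncating the $y_i$ at $1$ gives a feasible solution
of the relaxation.
\end{proof}

\subsubsection{The Fractional Solution and the Sparse Instance}

\begin{lemma}\label{lem:prices}
The vector $y$ of Step~4 satisfies $\Phi(y)\le\Phi^*+5N/k$.
\end{lemma}
\begin{proof}
Consider one iteration, with initial prices $\beta$ and output $z$. By
\eqref{eq:sat}, the numbers $\omega_e=w_e(1-\bar z(e))/(1+\eta)\in[0,1]$ sum to at most
$c_i$ on each $S_i$. For any $v\ge0$ we therefore have
$\sum_e\omega_e\le\sum_e\omega_ev(e)+\sum_e(1-v(e))^+\le\Phi(v)$. Since
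$(1-1/k)/(1+\eta)\ge1-2/k$, this gives $\sum_e\beta_e(1-\bar z(e))\le\Phi^*+2N/k$. The
first part of \eqref{eq:sat} gives $k\,c\cdot z\le(k-1)\sum_e\beta_e\bar z(e)+N/k$.
Adding the two inequalities,
\begin{equation}\label{eq:lagr}
k\,c\cdot z+\sum_e\beta_e\big(1-k\bar z(e)\big)\le\Phi^*+3N/k.
\end{equation}

Now fix $e$. Let $\beta^\ell$ be its price before iteration $\ell$. Put
$\gamma^\ell=1-k\bar z^\ell(e)\in[1-k,1]$ and $\Delta^\ell=\beta^{\ell+1}-\beta^\ell$.
For $a\in\{0,1\}$, the nearest-point rule in Step 3(b) gives
\[(a-\beta^{\ell+1})\gamma^\ell\le k^2(a-\beta^{\ell+1})\Delta^\ell
\le\tfrac{k^2}{2}\big[(a-\beta^\ell)^2-(a-\beta^{\ell+1})^2\big].\]
The price rises by at most $k^3/k^2=k$ in total. It starts at $0$, so it also falls by
at most $k$ in total. Hence $\sum_\ell\Delta^\ell\gamma^\ell\le k+k(k-1)=k^2$, and
$\sum_\ell(a-\beta^\ell)\gamma^\ell\le2k^2$. It follows that
\[(1-y(e))^+\le\Big(k^{-3}\sum_\ell\gamma^\ell\Big)^+
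\le k^{-3}\sum_\ell\beta^\ell\gamma^\ell+2/k.\]
Sum this over $e$, and use the average of \eqref{eq:lagr} over the $k^3$ iterations.
\end{proof}

\begin{lemma}\label{lem:round}
In $O(1)$ virtual rounds one can deterministically find a vector $y'\ge0$ of
multiples of $k^{-2}$ with $\Phi(y')\le\Phi(y)+2N/k$.
\end{lemma}
\begin{proof}
Round each $y_i$ to an adjacent multiple of $k^{-2}$, pairwise independently and with
mean $y_i$. The probabilities are multiples of $N^{-3}$, so $O(\log N)$ seed bits
suffice. The variance of $y'(e)$ is at most $y(e)/k^2$. If $y(e)\le2$, then
$\E|y'(e)-y(e)|\le2/k$. If $y(e)>2$, Chebyshev's inequality gives
$\mathbf P(y'(e)<1)\le2/k^2$. Thus $\E\,\Phi(y')\le\Phi(y)+2N/k$. Once $y$ is broadcast,
each term of $k^2\Phi(y')$ is an integer function of the seed known to one virtual
node. Apply seed fixing.
\end{proof}

\begin{theorem}\label{thm:reduction}
Algorithm~\ref{alg:facloc} computes an $(\alpha_*+O(1/k))$-approximation to
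\textsc{CliqueFacLoc} in $k^{O(1)}\mathcal T$ rounds.
\end{theorem}
\begin{proof}
Evaluating $\Phi$ at the indicator vector of an optimal solution gives
$u\Phi^*\le OPT+un(K+1)\le OPT+\Pi/k$. Each integrand in $P_D(y')$ is non-increasing
and at most $1$. At $r=tu$ it equals the term of $\Phi(y')$ for the element $(j,t)$.
Hence $P_D(y')\le u\Phi(y')+nu$. Lemmas \ref{lem:prices} and \ref{lem:round} now give
$P_D(y')\le OPT+9\Pi/k$.

Any $k^2$ points of the support of $y'$ carry mass at least $1$. By the choice of $H$,
therefore, $\min\{1,y'_{D_H}(j,r)\}=\min\{1,y'_D(j,r)\}$ for all $j$ and $r$. By
Lemma~\ref{lem:penalty},
\[LP(D_H)\le P_{D_H}(y')=P_D(y')\le OPT+9\Pi/k=(1+O(1/k))\,OPT.\]
The output costs at most $\alpha_*LP(D_H)$ under $D_H$, and no more under $D\le D_H$.
The round bound is Lemma~\ref{lem:time}.
\end{proof}

\section{Computing a Saturating Vector}
\label{sec:sat}

We now work on the $N$-node clique, with $0<\eta\le1/2$. Three absolute constants are
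chosen in order: a small $\delta\le1/2000$, a large $C$, and $\kappa$. Let $g_0$ be the
least power of two with $g_0\ge C/\eta$. Take $\kappa$ so large that
$\eta^{-\kappa}\ge g_0^{1/\delta}$ for every $\eta\le1/2$. Our hypothesis then gives
$g_0\le N^\delta$ and $c_i\ge g_0^{200}$. By the choice of $C$, we may assume that $g_0$
and $N$ exceed any given constant. Constants hidden in $O(\cdot)$ do not depend on
$C$ or $\eta$.

\subsection{Deterministic Sparsification of a Matrix}

For a matrix $M$, let $\|M\|$ be the maximum of $\xi^TMr$ over vectors $\xi,r$ with
entries in $[-1,1]$. For such vectors, $\|Mr\|_1$ and $\|M^T\xi\|_1$ are at most
$\|M\|$.

We use the theorem of Batson, Spielman and Srivastava \cite{BSS}: \emph{given a
weighted graph on $h$ vertices and $0<\rho<1$, one can find in deterministic
polynomial time a reweighted subgraph with $O(h/\rho^2)$ edges whose Laplacian
quadratic form is within a factor $1\pm\rho$ of the original.} View a nonnegative
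matrix $M$ as a bipartite graph. Its form is $Q(\xi,r)=\sum_{i,e}M_{ie}(\xi_i-r_e)^2$,
and $4\xi^TMr=Q(\xi,-r)-Q(\xi,r)$. So the sparsifier $M'$ satisfies
$\|M-M'\|\le\rho\sum_{i,e}M_{ie}$. Evaluating $Q$ at unit vectors shows that column
sums grow by a factor of at most $1+\rho$.

\begin{lemma}\label{lem:sparse}
Let $g$ be a power of two with $N^{\delta/2}\le g\le N^\delta$. Let $M\ge0$ have at most
$N$ rows and columns, $O(\log N)$-bit entries less than $g^{-400}$, and column sums
less than $g^3$. Suppose node $e$ holds column $e$. In $O(1)$ rounds one can
deterministically compute $\widetilde M\ge0$, supported within the support of $M$,
such that
\begin{itemize}\setlength{\itemsep}{0pt}
\item its entries are at most $4g^{-400}$ and its column sums are at most $2g^3$;
\item it has at most $g^{503}N$ nonzero entries, at most $N$ of them at any node;
\item $\|M-\widetilde M\|\le g^{-18}N$.
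\end{itemize}
\end{lemma}
\begin{proof}
Each node splits its column into groups, closing a group as soon as its sum reaches
$g^{-400}$. This writes $M$ as a sum of $J=g^{403}$ \emph{parts} with disjoint supports,
each with column sums below $2g^{-400}$.

Suppose at most $JNd$ nonzero entries remain, where $g^{100}<d\le N$. Initially $d=N$.
Cut the rows into $\lceil\sqrt d\rceil$ intervals of length $O(N/\sqrt d)$, and do the
same for the columns. A \emph{block} is given by a part, a row interval and a column
interval. Sort the nonzero entries by block. A \emph{chunk} is the set of entries of
one block held by one node. There are $O(Jd)$ blocks and at most $\lceil Jd\rceil$
occupied nodes, so there are $O(Jd)$ chunks.

Each node sparsifies each of its chunks with $\rho=g^{-22}$, and rounds the new entries
down to multiples of $N^{-3}$. A chunk has $O(N/\sqrt d)$ vertices. The number of
entries left is therefore
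\[O\big(Jd\cdot g^{44}N/\sqrt d\big)\le JN\sqrt d\,g^{45}\le JNd^{0.95}.\]
Since $g\ge N^{\delta/2}$, we reach $d\le g^{100}$ after $O(1)$ repetitions.

Over all repetitions, the column sums of each part grow by a factor
$(1+\rho)^{O(1)}\le2$. This bounds the column sums of $\widetilde M$. It also bounds the
entries, because each position belongs to only one part. Each repetition changes the
matrix by at most $2\rho g^3N+1$ in norm, for a total of $O(g^{-19}N)\le g^{-18}N$.
\end{proof}

\subsection{Algorithm}

Call a set \emph{live} if $\gain_i(z)>(1+\eta)c_i$. We start with $z=0$ and only
increase $z$, so a set that stops being live never becomes live again. Sets with
$c_i>N$ are never live, and we discard them. The aim is to eliminate all live sets
while barely increasing the \emph{energy}
\[\En(z)=c\cdot z+\sum_ew_e\psi(z(e)),\qquad \psi(t)=\tfrac12\big((1-t)^+\big)^2.\]
The energy is convex, and $\partial\En/\partial z_i=c_i-\gain_i(z)$.

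\paragraph{Classes and caps.} Put $g_m=g_0^{2^m}$. Let $L$ be the largest index with
$g_L\le N^\delta$, so that $g_L>N^{\delta/2}$ and $L=O(\log\log N)$. Class $m<L$ consists
of the sets with $g_m^{200}\le c_i<g_m^{400}$. Class $L$ consists of those with
$c_i\ge g_L^{200}$. When the class is understood, we write $g$ for $g_m$.

Each set has a \emph{cap} $b_i$, a power of two, initially
$2^{-\lceil\log c_i\rceil}$. Algorithm~\ref{alg:sat} runs in phases. In a given phase,
$I$ denotes the sets of the class under discussion that were live when the phase
began. We will show that, at the start of every phase and for every class,
\begin{equation}\label{eq:inv}
\sum_{i\in I}b_ic_i\le g^2N.
\end{equation}

\begin{algo}
\textbf{Input:} Sets $S_i$, costs $c_i$, weights $w_e$, and $\eta$\\
\textbf{Output:} An $\eta$-saturating vector $z$

\smallskip
Start with $z=0$. While some set is live, perform the following phase.
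\begin{enumerate}\setlength{\itemsep}{0pt}
\item Add $b_i/g^3$ to $z_i$ for every live set. Call the resulting vector $z^\circ$.
\item Form the matrices $A$ and $\tA$ of every class.
\item For all seeds $\sigma$ in parallel, a node assigned to $\sigma$ computes
$v^\sigma:=\textsc{Trial}(\sigma)$.
\item Let $z$ be the average of the vectors $v^\sigma$.
\item Multiply the cap of every set that is still live by the $g$ of its class.
\end{enumerate}
\caption{\textsc{Saturate}}
\label{alg:sat}
\end{algo}

\paragraph{Matrices.} For $i\in I$, let $A_{ie}=b_i$ if $e\in S_i$ and $z^\circ(e)<1$,
and let $A_{ie}=0$ otherwise. By Step~1, the column sums of $A$ are less than $g^3$.
Obtain $\tA$ by applying Lemma~\ref{lem:sparse} to the rows with $b_i<g^{-400}$ and
keeping the other rows. Rows with $b_i<g^{-400}$ occur only in class $L$, so $\tA=A$ in
all other classes. Put
\[\theta_i=4\max\{b_i,g^{-400}\},\qquad \nu_i=b_ic_i+\sum_eA_{ie}.\]
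Then
\begin{equation}\label{eq:matrix}
A_{ie},\tA_{ie}\le\theta_i,\qquad \sum_i\tA_{ie}\le2g^3,\qquad
\|A-\tA\|\le g^{-18}N,\qquad \sum_{(i,e):\,\tA_{ie}\ne0}\theta_i\le8g^{103}N.
\end{equation}
In the last sum, the sparsified rows contribute at most $4g^{103}N$ and the others at
most $4g^3N$. Moreover, \eqref{eq:inv} and $c_i\ge g^{200}$ imply
\begin{equation}\label{eq:sums}
\sum_{i\in I}\theta_i\le8g^{-198}N,\qquad \sum_{i\in I}\nu_i\le2g^3N.
\end{equation}

\paragraph{Samples.} Each class samples its sets $i\in I$ with nominal probabilities
$p_i=\min\{1,g^{40}\theta_i\}$. It also takes its own sample of the elements, with
nominal probability $q=g^{-160}$. Let $U_i=1/p_i$ if $i$ is sampled and $V_e=1/q$ if $e$
is sampled. Otherwise these variables are $0$. All the probabilities are powers of two
and at least $g^{-400}$, so each decision can be read from its own block of
$400\log g$ bits.

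The bits come from the following construction \cite{NN,AGHP}: \emph{a seed of
$O(t+\log(1/\zeta)+\log\log B)$ bits can be expanded in polynomial time to $B$ bits,
any $t$ of which are within statistical distance $\zeta$ of uniform.} Take
$t=1600\log g$ and $\zeta=g^{-1800}/2$. Since $U_i,V_e\le g^{400}$, we obtain the
following property.
\begin{itemize}
\item[$(*)$] Any product of at most four factors of the forms $U_i$, $U_i-1$, $V_e$,
$V_e-1$ has expectation within $g^{-200}$ of its expectation under independent
sampling with the nominal probabilities.
\end{itemize}
A seed $\sigma$ consists of independent seeds for the classes. Its length is
\[\sum_{m\le L}O(\log g_m+\log\log N)=O\big(\delta\log N+(\log\log N)^2\big),\]
where the hidden constant does not depend on $\delta$. We choose $\delta$ so that this
is at most $\frac12\log N$ for large $N$. There are then at most $\sqrt N$ seeds.

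\paragraph{Trials.} The \emph{data of class $m$} under $\sigma$ are the nonzero entries
$\tA_{ie}$, from the matrices of classes $0,\dots,m$, such that $i$ is sampled by its
own class and $e$ is sampled by class $m$. Class $m$ \emph{overflows} if there are more
than $N/g_m$ such entries. A trial handles the classes from cheapest to most
expensive, as shown in Algorithm~\ref{alg:trial}.

\begin{algo}
Start with $v=z^\circ$. For $m=0,\dots,L$, unless class $m$ overflows:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Find $\hat\xi\in[0,1]^I$ minimizing
\[\widehat G(\xi)=\sum_{i\in I}U_i\Big(b_ic_i\xi_i+\frac{\nu_i\xi_i^2}{2g^4}\Big)
+\sum_eV_ew_e\,\psi\Big(v(e)+\sum_{i\in I}U_i\tA_{ie}\xi_i\Big).\]
\item For $i\in I$, round $U_ib_i\hat\xi_i$ up to a multiple of $N^{-2}$ and add it to $v_i$.
\end{enumerate}
Return $v$.
\caption{\textsc{Trial}$(\sigma)$}
\label{alg:trial}
\end{algo}

\subsection{Analysis}

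\begin{lemma}\label{lem:impl}
A phase takes $O(1)$ rounds and polynomial local computation.
\end{lemma}
\begin{proof}
Each set tells each element whether it contains it. With $O(1)$ broadcasts, all nodes
learn which sets are live and all the values $c_i,b_i,z^\circ_i,w_e,z^\circ(e),\nu_i$.
Lemma~\ref{lem:sparse} is applied once. By \eqref{eq:matrix} and
$\theta_i\ge4g^{-400}$, the matrices $\tA$ have at most $\sum_m2g_m^{503}N\le N^{3/2}$
nonzero entries in all. Spread them so that each node holds $O(\sqrt N)$.

Every node can expand every seed. Assign a separate node to each pair of a seed and a
class; there are fewer than $N$ pairs. This node collects one count from every node
and announces whether the class overflows under that seed. Then send to the node of
$\sigma$ the data of all classes that do not overflow under $\sigma$. It receives at
most $\sum_mN/g_m\le N$ entries. Each node sends each of its $O(\sqrt N)$ entries to at
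most $\sqrt N$ destinations. Routing therefore takes $O(1)$ rounds.

These data determine $\widehat G$. An element with $z^\circ(e)\ge1$ contributes nothing.
For any other sampled element, $v(e)$ is determined by $z^\circ(e)$ and by the sampled
sets of earlier classes that contain $e$. Those incidences are among the data, since
$\tA=A$ in earlier classes.

As $\psi(t)=\min\{s^2/2:s\ge1-t\}$, minimizing $\widehat G$ is a convex quadratic
program with rational coefficients. It can be solved exactly in polynomial time
\cite{KTK}. The rounding in Step~2 of the trial keeps the entries of $v$ at
$O(\log N)$ bits. Finally, the node of $\sigma$ sends $v_i^\sigma$ to node $i$, which
takes the average. The number of seeds is a power of two and is less than $N$, so $z$
remains a vector of multiples of $N^{-3}$.
\end{proof}

For the next three lemmas, fix a phase that starts with \eqref{eq:inv} true for all
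classes. Define the \emph{excess} of a class, using the caps of this phase, by
\[\Exc(v)=\sum_{i\in I}b_i\big(\gain_i(v)-c_i\big)^+.\]
It is convex, and non-increasing in each coordinate of $v$.

We analyze a trial with a uniformly random seed. Fix a class, and condition on the
seeds of the earlier classes. This fixes the vector $v\ge z^\circ$ with which the class
begins. We define $\hat\xi$ as a minimizer of $\widehat G$ whether or not the class
overflows. Write $b\xi$ for the vector with entries $b_i\xi_i$ on $I$ and zero
elsewhere. Elements with $z^\circ(e)\ge1$ contribute to neither energy nor gain. Hence,
for every $\xi\ge0$,
\begin{equation}\label{eq:energy}
\En(v+b\xi)=c\cdot v+\sum_{i\in I}b_ic_i\xi_i+\sum_ew_e\psi\big(v(e)+(A^T\xi)_e\big).
\end{equation}
Let $\xi^*$ minimize
\[G(\xi)=\En(v+b\xi)+\sum_{i\in I}\frac{\nu_i\xi_i^2}{2g^4}\]
over $[0,1]^I$. No node computes $\xi^*$. What matters is that it does not depend on
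the seed of the current class. Put
\[r_e=w_e\big(1-v(e)-(A^T\xi^*)_e\big)^+,\qquad
h_i=\partial_iG(\xi^*)=b_ic_i+g^{-4}\nu_i\xi_i^*-(Ar)_i.\]
Note that $(Ar)_i=b_i\,\gain_i(v+b\xi^*)$. Optimality of $\xi^*$ gives
\begin{equation}\label{eq:kkt}
h_i\,(t-\xi_i^*)\ge0\qquad\text{for all }i\in I\text{ and }t\in[0,1].
\end{equation}

\begin{lemma}\label{lem:ideal}
$\En(v+b\xi^*)\le\En(v)$ and $\Exc(v+b\xi^*)\le N/4+2N/g$.
\end{lemma}
\begin{proof}
The first claim follows from $G(\xi^*)\le G(0)$. If $\xi_i^*<1$, then $h_i\ge0$, so $i$
contributes at most $g^{-4}\nu_i$ to the excess. By \eqref{eq:sums}, these
contributions sum to at most $2N/g$. The sets with $\xi_i^*=1$ contribute at most
\[\sum_i\xi_i^*(Ar)_i=\sum_er_e\,(A^T\xi^*)_e\le N/4,\]
because $t(1-t)^+\le1/4$ for $t\ge0$.
\end{proof}

The next lemma shows that the sampled purchase has nearly the same cost and coverage
as the ideal one. Let
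\[\Dev=\Big|\sum_ib_ic_i(U_i\hat\xi_i-\xi_i^*)\Big|
+\sum_e\Big|\sum_iA_{ie}(U_i\hat\xi_i-\xi_i^*)\Big|.\]

\begin{lemma}\label{lem:track}
$\E[\Dev]=O(g^{-4}N)$.
\end{lemma}
\begin{proof}
\emph{The gradient at $\xi^*$.} We have $\partial_i\widehat G(\xi^*)=U_i\hat h_i$, where
\[\hat h_i=b_ic_i+g^{-4}\nu_i\xi_i^*-\sum_eV_e\tA_{ie}\hat r_e,\qquad
\hat r_e=w_e\Big(1-v(e)-\sum_iU_i\tA_{ie}\xi_i^*\Big)^+.\]
We claim that $\Err=\sum_iU_i|h_i-\hat h_i|$ has expectation $O(g^{-15}N)$. Put
\[Y_i=\sum_e(V_e-1)\tA_{ie}r_e,\qquad Z_e=\sum_i(U_i-1)\tA_{ie}\xi_i^*.\]
Since $|\hat r_e-r_e|\le|Z_e|+|((\tA-A)^T\xi^*)_e|$, we have
\begin{equation}\label{eq:four}
|h_i-\hat h_i|\le\big|((\tA-A)r)_i\big|
+\sum_eV_e\tA_{ie}\big|((\tA-A)^T\xi^*)_e\big|+|Y_i|+\sum_eV_e\tA_{ie}|Z_e|.
\end{equation}
By $(*)$, both $\E U_i$ and $\E[U_iV_e]$ are at most $2$. By \eqref{eq:matrix}, the first
two terms of \eqref{eq:four} then contribute at most $2g^{-18}N$ and $4g^{-15}N$ to
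$\E[\Err]$.

For the third term, let $R_i=\sum_e\tA_{ie}$, so that $\sum_iR_i\le2g^3N$. Expanding the
square and using $(*)$ gives $\E[U_iY_i^2]\le\theta_iR_i/q+g^{-200}R_i^2$. Two
applications of the Cauchy--Schwarz inequality, followed by \eqref{eq:sums}, give
\[\sum_i\E[U_i|Y_i|]\le\sum_i\sqrt{2\,\E[U_iY_i^2]}
=O\Big(\Big(q^{-1}\sum_i\theta_i\sum_iR_i\Big)^{1/2}+g^{-100}\sum_iR_i\Big)
=O(g^{-17}N).\]

For the fourth term, the choice of $p_i$ gives
\begin{equation}\label{eq:small}
\theta_i\,(1/p_i-1)\le g^{-40}.
\end{equation}
Expand $Z_e^2$ in $\E[U_iV_eZ_e^2]$. Under independent sampling the cross terms vanish,
since each contains a centered factor whose index differs from $i$. Under independent
sampling we also have $\E[U_i(U_i-1)^2]=(1/p_i-1)^2$. By $(*)$ and \eqref{eq:small},
\[\E[U_iV_eZ_e^2]\le\sum_{i'\ne i}\tA_{i'e}^2(1/p_{i'}-1)+\tA_{ie}^2(1/p_i-1)^2
+g^{-200}(2g^3)^2=O(g^{-37}).\]
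By Cauchy--Schwarz, $\E[U_iV_e|Z_e|]=O(g^{-18})$. Summing with the weights $\tA_{ie}$
gives $O(g^{-15}N)$. This proves the claim.

\smallskip\emph{Stability.} Let $\Delta=\hat\xi-\xi^*$. The function $\widehat G$ is a
convex function plus $\sum_iU_i\nu_i\xi_i^2/(2g^4)$. Also
$\nabla\widehat G(\hat\xi)\cdot\Delta\le0$, by optimality of $\hat\xi$. Therefore
\[g^{-4}\sum_iU_i\nu_i\Delta_i^2
\le\big(\nabla\widehat G(\hat\xi)-\nabla\widehat G(\xi^*)\big)\cdot\Delta
\le-\sum_iU_i\hat h_i\Delta_i
\le\sum_iU_i(h_i-\hat h_i)\Delta_i\le\Err.\]
The third inequality uses \eqref{eq:kkt}, and the last uses $|\Delta_i|\le1$. By
Cauchy--Schwarz and \eqref{eq:sums},
\[\E\sum_iU_i\nu_i|\Delta_i|\le\Big(\E\sum_iU_i\nu_i\Big)^{1/2}
\big(g^4\,\E[\Err]\big)^{1/2}=O(g^{-4}N).\]

\smallskip\emph{Cost and coverage.} Write
$U_i\hat\xi_i-\xi_i^*=U_i\Delta_i+(U_i-1)\xi_i^*$. By the definition of $\nu_i$,
\[\Dev\le\sum_iU_i\nu_i|\Delta_i|+\Big|\sum_i(U_i-1)b_ic_i\xi_i^*\Big|
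+\sum_e\Big|\sum_i(U_i-1)A_{ie}\xi_i^*\Big|.\]
We have just bounded the first term. By $(*)$, \eqref{eq:inv}, \eqref{eq:small} and
$c_i\le N$, the second term has second moment at most
$g^{-40}N\cdot g^2N+g^{-200}(g^2N)^2=O(g^{-38}N^2)$. In the same way, each summand of
the third term has second moment at most $g^{-40}g^3+g^{-200}g^6=O(g^{-37})$. These two
terms therefore have expectation $O(g^{-18}N)$.
\end{proof}

\begin{lemma}\label{lem:phase}
The phase increases the energy by $O(N/g_0)$, and \eqref{eq:inv} holds at the start of
the next phase.
\end{lemma}
\begin{proof}
By \eqref{eq:inv}, Step~1 of the phase increases the energy by at most
$\sum_mN/g_m=O(N/g_0)$.

Now take a uniformly random seed $\sigma$. A nonzero entry $\tA_{ie}$ of a class
$m'\le m$ belongs to the data of class $m$ with probability at most $4p_ig_m^{-160}$.
This follows from $(*)$ and the independence of different classes. By
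\eqref{eq:matrix}, the expected size of these data is
\[O\Big(g_m^{-160}\sum_{m'\le m}g_{m'}^{143}N\Big)=O(g_m^{-17}N).\]
By Markov's inequality, class $m$ overflows with probability $O(g_m^{-16})$.

Suppose a class does not overflow, and compare its purchase, before rounding, with
$b\xi^*$. The functions $\psi(t)$ and $(1-t)^+$ are $1$-Lipschitz for $t\ge0$. By
\eqref{eq:energy}, the two energies differ by at most $\Dev$. The column sums of $A$
are below $g^3$, so the two excesses differ by at most $g^3\Dev$. If the class does
overflow, the energy is unchanged and the excess is at most
$\sum_{i,e}A_{ie}\le g^3N$. Rounding up adds at most $1$ to the energy over the whole
trial. Neither rounding nor the later classes can increase an excess. Lemmas
\ref{lem:ideal} and \ref{lem:track} now give
\[\E\,\En(v^\sigma)\le\En(z^\circ)+1+\sum_mO(g_m^{-4}N)\le\En(z^\circ)+O(N/g_0),\]
and, for every class,
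\[\E\,\Exc(v^\sigma)\le N/4+2N/g+g^3\cdot O(g^{-4}N)+O(g^{-16})\cdot g^3N\le N.\]

Step~4 computes $z=\E\,v^\sigma$ exactly. Energy and excess are convex, so both bounds
hold for $z$ itself. A set that is still live contributes more than $\eta b_ic_i$ to the
excess. Thus the live sets of a class have $\sum b_ic_i\le N/\eta\le gN$. After Step~5
this sum is at most $g^2N$.
\end{proof}

\begin{theorem}\label{thm:sat}
There is an absolute constant $\kappa$ with the following property. If $0<\eta\le1/2$,
and $N$ and all costs $c_i$ are at least $\eta^{-\kappa}$, then Algorithm~\ref{alg:sat}
deterministically computes an $\eta$-saturating vector in $O(1)$ rounds of the
$N$-node clique, with polynomial local computation.
\end{theorem}
\begin{proof}
Initially $b_ic_i\le1$, so \eqref{eq:inv} holds, and Lemma~\ref{lem:phase} maintains it.
If a live set begins a phase with $b_i\ge g^3$, then Step~1 makes $z_i\ge1$ and its gain
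becomes zero. In the classes below $L$, the initial caps are at least $g^{-400}$. In
class $L$ they are at least $1/N\ge g^{-2/\delta}$. So no set is live after $O(1/\delta)$
phases. This proves the second part of \eqref{eq:sat} and, with Lemma~\ref{lem:impl},
the bounds on rounds and computation.

By Lemma~\ref{lem:phase}, the final energy is at most
$\En(0)+O(N/g_0)\le\En(0)+\eta N$, provided $C$ is large enough. Since
$\psi(0)-\psi(t)\le\min\{1,t\}$ for $t\ge0$, this gives the first part of \eqref{eq:sat}.
\end{proof}

Theorem~\ref{thm:sat} shows that $\mathcal T=O(1)$. Taking $k=\Theta(1/\varepsilon)$ in
Theorem~\ref{thm:reduction} gives the main result.

\begin{theorem}\label{thm:main}
For every $0<\varepsilon\le1$, there is a deterministic $\mathcal{CONGEST}$ algorithm
that computes an $(\alpha_*+\varepsilon)$-approximation to \textsc{CliqueFacLoc} in
$(2/\varepsilon)^{O(1)}$ rounds, on instances whose distances and positive opening costs
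are $O(\log n)$-bit integers. Its local computation is polynomial in $n$ and
$1/\varepsilon$.
\end{theorem}

\section{Concluding Remarks}

The algorithm of \cite{HMM} is used only in the last step. Any deterministic
polynomial-time algorithm with factor $\rho$ against the standard relaxation can take
its place, and gives $\rho+\varepsilon$. For example, the classical algorithm of Chudak
and Shmoys \cite{CS} gives $1+2/e+\varepsilon$.

A constant-round algorithm with polynomial local computation can be simulated
sequentially in polynomial time, so it is subject to the hardness result of
\cite{GK,Vygen}. The hard instances have facility--client distances in $\{1,3\}$, and
they embed in \textsc{CliqueFacLoc} as follows. Replace each client by $M$ copies that
are too expensive to open. Multiply the opening costs by $M$ and round up. Put distinct
points on the same side at distance $2$. For a large polynomial $M$, the rounding and
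the connection costs of the facility points are negligible. Hence $\alpha_*$ in
Theorem~\ref{thm:main} cannot be lowered unless $\mathrm P=\mathrm{NP}$.

We leave three questions open. Can the number of rounds be made independent of
$\varepsilon$? Can unbounded local computation beat $\alpha_*$ by a constant in $O(1)$
rounds? Does the deterministic bound extend to complete bipartite networks whose sides
have very different sizes?

\end{document}
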